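\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title{Limits of explicit formulas for the spectral density of the Elliptic Volatility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study when the limiting spectral density of the Elliptic Volatility Model $X=\Sigma Z$ can be written explicitly. Maltsev and Malysheva found a formula in radicals for Student(3) volatility. For any non-zero volatility law and all but countably many aspect ratios, we prove that the density can be built from radicals, exponentials and indefinite integrals if and only if a plane curve attached to the law is algebraic of degree at most four. It follows that an unbounded volatility admitting such a formula for uncountably many aspect ratios has a power-law tail with exponent $\frac12,\frac23,1,\frac43,\frac32,\frac83,3,5$ or $7$. We construct examples with all nine exponents. For Student($\nu$) volatility we settle every aspect ratio: such a formula exists only for $\nu=1$ and $\nu=3$.
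\end{abstract}

\section{Introduction}

The limiting spectrum of a large random matrix is usually described by an implicit equation for its Stieltjes transform. In a few cases, the Marchenko--Pastur law being the best known, the equation can be solved and the density written down. In this paper we ask how many such cases there are for a model of stock returns in which all stocks share a random volatility.

\begin{definition}\label{d:model}
Let $\mathbf Z$ be a $T\times S$ matrix of i.i.d.\ entries with mean $0$ and variance $1$. Let $\mathbf\Sigma$ be an independent diagonal matrix whose entries are i.i.d.\ copies of a real random variable $\sigma$, the \textbf{volatility}. The \textbf{Elliptic Volatility Model} is $\mathbf X=\mathbf\Sigma\mathbf Z$. We denote the law of $\sigma^2$ by $H$ and always assume $H\ne\delta_0$. We write $\rho_y$ for the limiting spectral density of $\mathbf X^*\mathbf X/T$ on $(0,\infty)$ when $T/S\to y\in(0,\infty)$.
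\end{definition}

We say that $\sigma$ has tail exponent $\alpha$ if $|\sigma|$ has, near infinity, a density asymptotic to $Cr^{-\alpha-1}$ with $C>0$. Market data suggest $\alpha\approx3$. Biroli, Bouchaud and Potters \cite{BBP07} treated inverse-gamma $\sigma^2$ and computed $\rho_y$ numerically from implicit equations. An explicit integral is available for the different ensemble in which one volatility multiplies the whole matrix \cite{BGW06}. Maltsev and Malysheva \cite{MM24} discovered that for Student(3) volatility the equation reduces to a quartic. They obtained $\rho_y$ in radicals and suggested that their approach could produce explicit densities for other ensembles. To find out how far this can go, we need to say what a formula is.

\begin{definition}\label{d:form}
Consider a tower $\C(x)=K_0\subset\dots\subset K_r$ of fields of functions meromorphic near a real interval, in which $K_{i+1}$ is generated over $K_i$ by one function $\theta$ and its derivatives. An element of $K_r$
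\begin{enumerate}
\item is \textbf{expressible by radicals} if at each step a positive integer power of $\theta$ lies in $K_i$;
\item is \textbf{expressible by quadratures} if at each step $\theta'\in K_i$ or $\theta'/\theta\in K_i$;
\item has a \textbf{closed form} if at each step $\theta$ is algebraic over $K_i$ or solves a monic homogeneous linear differential equation over $K_i$.
\end{enumerate}
We say that $\rho_y$ has one of these properties if it has it on some interval on which $\rho_y>0$.
\end{definition}

Each class contains the previous one. Quadratures allow radicals, exponentials, logarithms and indefinite integrals. Closed forms also allow roots of arbitrary polynomials and hypergeometric, Bessel or Meijer functions, nested to any depth.

Our first result, Theorem \ref{t:main}, concerns an arbitrary volatility law. Set
\begin{equation}\label{e:f}
f(u):=\int\frac{\tau u}{u+\tau}\,dH(\tau),\qquad u\in\C\setminus(-\infty,0].
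\end{equation}
We call $H$ \textbf{algebraic of degree $n$} if $\Pi(u,f(u))=0$ for an irreducible polynomial $\Pi\in\C[u,v]$ of total degree $n$. For all $y$ outside a countable set depending on $H$, we show that $\rho_y$ has a closed form exactly when $H$ is algebraic, and that it is expressible by quadratures exactly when, in addition, $n\le4$. For these $y$, solving a quartic as in \cite{MM24} therefore yields every density that quadratures can yield.

It is known that an algebraic $H$ leads to an algebraic density. This is part of the polynomial method of Rao and Edelman \cite{RE08}; see \cite{AHHM26} for a recent use. The main content of our theorem is the converse, under the much weaker hypothesis that some closed form exists. Proofs that a given transcendental equation cannot be solved explicitly go back to Liouville, see \cite{Ros69,Kho14}, and Ritt \cite{Rit25} described the elementary functions with elementary inverses. In our setting nothing is assumed about the form of $f$, and the hypothesis concerns only the imaginary part of the Stieltjes transform.

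Our second result, Theorem \ref{t:nine}, lists the tails that are compatible with a formula. If $\sigma$ is unbounded and $\rho_y$ is expressible by quadratures for uncountably many $y$, then $\sigma$ has one of nine tail exponents. Each of them occurs, and the largest is $7$.

Lastly, we return to Student volatility. Theorem \ref{t:student} has no exceptional aspect ratios. It shows that for every $y>0$, Student(3) is the only Student law of finite variance for which $\rho_y$ is expressible by quadratures.

Section \ref{s:general} treats general volatility laws, Section \ref{s:tails} the tail exponents, and Section \ref{s:student} the Student family. The classical algebraic facts that we use are stated in the Appendix.

\section{Explicit densities for a general volatility law}\label{s:general}

We start from the following combination of \cite[Theorem 4.3]{BS10} and \cite[Theorem 1.1]{SC95}. It needs no moments of $H$.

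\begin{theorem}\label{t:MP}
The empirical spectral distribution of $\mathbf X^*\mathbf X/T$ converges vaguely, almost surely, to a non-random measure whose Stieltjes transform satisfies
\[
z=-\frac1{s(z)}+\int\frac{\tau\,dH(\tau)}{1+\tau s(z)/y},\qquad z\in\C^+.
\]
The function $s$ extends continuously to $(0,\infty)$, where the measure has density $\rho_y=\pi^{-1}\Im s$.
\end{theorem}

Throughout the paper $c:=1/y$. In the variable $u=y/s$, the equation at a real point $x$ reads
\begin{equation}\label{e:line}
f(u)=x+cu.
\end{equation}

\begin{lemma}\label{l:branches}
Let $\mathcal O$ be the set of $(x,c)\in(0,\infty)^2$ for which \eqref{e:line} has a solution $u_+\in\C^+$. Then $\mathcal O$ is open, and $u_+$ is unique and analytic in $(x,c)$. Both $u_+$ and $u_-:=\overline{u_+}$ have $\partial_xu\neq0$ and satisfy the Burgers equation
\begin{equation}\label{e:burgers}
\partial_cu=u\,\partial_xu.
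\end{equation}
If $\rho_y(x)>0$, then $(x,c)\in\mathcal O$ and
\begin{equation}\label{e:delta}
\rho_y=\frac{iy}{2\pi}\,\delta,\qquad\text{where}\quad\delta:=\frac1{u_+}-\frac1{u_-}.
\end{equation}
\end{lemma}

\begin{proof}
The imaginary part of \eqref{e:line} gives $c=\int\tau^2|u+\tau|^{-2}dH$. Two distinct solutions $u,w\in\C^+$ would also give $c=\int\tau^2(u+\tau)^{-1}(w+\tau)^{-1}dH$. Then $\int\tau^2|(u+\tau)^{-1}-(\bar w+\tau)^{-1}|^2dH=0$, which is impossible. Next,
$\Re f'(u)=\int\tau^2\,\Re(u+\tau)^{-2}dH<c$, so the implicit function theorem applies. It gives $(f'-c)\partial_xu=1$ and $(f'-c)\partial_cu=u$. The last statement follows from Theorem \ref{t:MP}, with $s(x)=y/u_-$.
\end{proof}

\begin{theorem}\label{t:main}
Let $H\ne\delta_0$ be any probability measure on $[0,\infty)$.
\begin{enumerate}
\item If $H$ is algebraic of degree $n\le4$, then $\rho_y$ is expressible by radicals for every $y>0$.
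\item If $H$ is algebraic of degree $n\ge5$, then $\rho_y$ is algebraic on each interval where it is positive. For all but finitely many $y$ it is not expressible by quadratures.
\item If $H$ is not algebraic, then for all but countably many $y$ the density $\rho_y$ has no closed form.
\end{enumerate}
\end{theorem}

\begin{remark}
Exceptional ratios can occur in part 3, as an example of Arizmendi and Hasebe \cite{AH13} shows. For $0<\gamma<1$ let $H$ be the monotone stable law, defined by $\int(u+\tau)^{-1}dH=(1+u^\gamma)^{-1/\gamma}$. It is not algebraic when $\gamma$ is irrational. At $y=1$, however, \eqref{e:line} becomes $-x=u^2(1+u^\gamma)^{-1/\gamma}$, which reduces to a quadratic equation for $u^\gamma$.
\end{remark}

We first treat algebraic laws. For part 3 the plan is as follows. At a generic value of $c$, differentiation in $c$ can be imitated by an abstract derivation of the field $\C$, and the fields in which closed forms live can be chosen stable under it. We then show that a solution of \eqref{e:burgers} can never enter such a field through a linear differential equation.

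The Burgers equation is familiar in free probability \cite{Voi86}. The use of a second derivation is borrowed from parameterised Picard--Vessiot theory \cite{CS07}, and the power-sum argument in Lemma \ref{l:trace} adapts the classical converse of Abel's theorem, see \cite{Woo84}.

\subsection{Proof of Theorem \ref{t:main} for algebraic laws}

The functions $u_\pm$ are roots of $\Pi(U,x+cU)$, a non-zero polynomial in $U$ of degree at most $n$. By \eqref{e:delta}, $\rho_y$ is algebraic, and it is expressible by radicals if $n\le4$.

Let $n\ge5$. Pirola and Schlesinger \cite{PS05} proved the following for an irreducible complex projective plane curve of degree $n$ with arbitrary singularities: projection from a point off the curve has monodromy group $S_n$, except for finitely many points. The lines $v=x+cu$ with $c$ fixed form the pencil through the point $[1:c:0]$. Hence for all but finitely many $c$, the polynomial $\Pi(U,x+cU)$ has degree $n$ and Galois group $S_n$ over $\C(x)$.

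The permutations fixing all conjugates of $\delta$ form a normal subgroup. It does not contain $A_n$, since a $3$-cycle that fixes $u_+$ and moves $u_-$ changes $\delta$. So it is trivial, and $\delta$ has Galois group $S_n$. Lemma \ref{a:radicals} completes the proof of part 2. \qed

\subsection{Formal solutions of the Burgers equation}\label{s:formal}

Fix a rational number $x_0$ and let $\cU$ be the field of formal Puiseux series in $x-x_0$ over $\C$. It is algebraically closed. We write $Da=a'$ for the derivative in $x$. The words ``constant'' and ``differential'' refer to $D$, so the constants of $\cU$ are $\C$.

Let $\partial$ be any derivation of the field $\C$. Applied to the coefficients of a series, it gives a derivation of $\cU$ that commutes with $D$. We call $u\in\cU$ a \emph{Burgers element} if $\partial u=uu'$. We call a subfield $F\subset\cU$ \emph{admissible} if it is algebraically closed, contains $\C(x)$, and is stable under $D$ and $\partial$.

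Derivations extend uniquely to algebraic extensions. Therefore, if a subfield is stable under $D$ and $\partial$, so is its algebraic closure, and the conjugates over it of an algebraic Burgers element are Burgers elements.

Let $u_1,\dots,u_m$ be Burgers elements, let $n_i$ be integers, and put $p_k=\sum_in_iu_i^k$. Then $\partial p_k/k=p_{k+1}'/(k+1)$, so by induction
\begin{equation}\label{e:power}
D^{k-1}p_k=k\,\partial^{k-1}p_1,\qquad k\ge1.
\end{equation}
Let $D$ and $\partial$ act on the coefficients of polynomials in $U$. We have $(\partial-UD)(U-u_i)=u_i'(U-u_i)$. Thus $P=\prod_i(U-u_i)$ satisfies
\begin{equation}\label{e:darboux}
(\partial-UD)P=(u_1+\dots+u_m)'\,P.
\end{equation}

\begin{lemma}\label{l:trace}
Let $F$ be admissible, let $u_1,\dots,u_m$ be distinct Burgers elements, and let the integers $n_i$ be non-zero. If $p_1''\in F$, then every $u_i$ lies in $F$.
\end{lemma}

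\begin{proof}
As $F$ is algebraically closed, $\cU\otimes_F\cU$ is a domain. Extend $D$ to its fraction field by the Leibniz rule, and let $\cC$ be the field of constants there. By \eqref{e:power}, $D^{k+1}p_k\in F$. Hence $q_k:=p_k\otimes1-1\otimes p_k$ satisfies $D^{k+1}q_k=0$, which means that $q_k\in\cC[x]$. The rational function
\[
\sum_in_i\left(\frac1{U-u_i\otimes1}-\frac1{U-1\otimes u_i}\right)=\sum_{k\ge1}q_kU^{-k-1}
\]
has all its Laurent coefficients in $\cC(x)$. It therefore belongs to $\cC(x)(U)$, and its poles are algebraic over $\cC(x)$.

Suppose that $u_i\notin F$. Then $u_i\otimes1$ differs from every $1\otimes u_j$, so it is a pole. Thus the monomials $x^ju_i^k\otimes1$ are linearly dependent over $\cC$. By Lemma \ref{a:const} they are dependent over $\C$. So $u_i$ is algebraic over $\C(x)$ and lies in $F$, a contradiction.
\end{proof}

\begin{lemma}\label{l:integral}
Let $\cR\subset\cU$ be an integrally closed subring, stable under $D$ and $\partial$, with no non-zero proper differential ideal. If a Burgers element is algebraic over the fraction field of $\cR$, then its monic minimal polynomial $P$ lies in $\cR[U]$.
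\end{lemma}

\begin{proof}
Let $p_1$ be the sum of the roots of $P$, and consider the non-zero ideal $I=\{b\in\cR:bP\in\cR[U]\}$. For $b\in I$, equation \eqref{e:darboux} gives
\[
(bp_1'+\partial b-b'U)\,P=(\partial-UD)(bP)\in\cR[U].
\]
Multiply any coefficient of the first factor by any coefficient of $P$. By Gauss's lemma the product lies in every valuation ring of the fraction field that contains $\cR$, and hence in $\cR$. In particular $b'\in I$. So $I$ is a differential ideal, and $1\in I$.
\end{proof}

For an admissible $F$, let $F^\sharp$ be the algebraic closure of the field generated by $V:=\{\theta\in\cU:\theta'\in F\}$. Since $\partial V\subset V$, the field $F^\sharp$ is admissible.

\begin{lemma}\label{l:primitive}
A Burgers element of $F^\sharp$ lies in $F$.
\end{lemma}

\begin{proof}
Write $V=F\oplus\bigoplus_j\C\theta_j$. By Lemma \ref{a:ostrowski}, $\cR=F[(\theta_j)_j]$ is a polynomial ring. It is a directed union of Picard--Vessiot rings, so it satisfies the assumptions of Lemma \ref{l:integral}. The minimal polynomial $P$ of our element is therefore in $\cR[U]$. Neither $D$ nor $\partial$ raises the total degree in the variables $\theta_j$. Comparing degrees in \eqref{e:darboux}, we see that the sum of the roots of $P$ has its derivative in $F$. Now apply Lemma \ref{l:trace}.
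\end{proof}

Let $\cR_F$ be the union of the Picard--Vessiot rings over $F$ contained in $\cU$ (see Lemma \ref{a:PV}), and let $F^+$ be the algebraic closure of its fraction field. The union is directed. If $Y'=BY$, then
\[
\begin{pmatrix}Y&\partial Y\\0&Y\end{pmatrix}'=
\begin{pmatrix}B&\partial B\\0&B\end{pmatrix}
\begin{pmatrix}Y&\partial Y\\0&Y\end{pmatrix}.
\]
Hence $\cR_F$ is stable under $\partial$, and $F^+$ is admissible.

\begin{lemma}\label{l:descent}
A Burgers element of $F^+$ lies in $F$.
\end{lemma}

\begin{proof}
Let $P$ be its monic minimal polynomial over the fraction field of $\cR_F$. Let $u_1,\dots,u_m$ be the roots and put $p_k=\sum_iu_i^k$. By Lemmas \ref{a:PV} and \ref{l:integral}, $P\in\cR_F[U]$. Choose a non-zero operator $L\in F[D]$ with $Lp_1=0$, and let $W$ be its kernel in $\cR_F$, which is finite-dimensional over $\C$. Choose a Picard--Vessiot extension $E\subset\cU$ of $F$ whose ring $R$ contains $W$ and the coefficients of $P$. Then all $p_k$ lie in $R$. Let $G$ be the Galois group of $E$.

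We show that $P$ is fixed by the image of every algebraic homomorphism $\C^*\to G$. Such a homomorphism gives a grading $R=\bigoplus_{j\in\mathbb Z}R_j$, in which the image $g$ of $2$ acts on $R_j$ as $2^j$. Let $\mathcal S$ be the finite set of eigenvalues of $g$ on $W+\C$.

Fix $k$, and extend $g$ to a larger Picard--Vessiot ring $\tilde R\subset\cR_F$ containing $\partial^ip_1$ for all $i<k$. Write $\tilde R=\mathcal M\oplus\mathcal N$, where $\mathcal M$ is the sum of the generalised eigenspaces of $g$ with eigenvalues in $\mathcal S$, and $\mathcal N$ is the sum of the others. Both are $F[D]$-modules. The operators $L$ and $D$ are injective on $\mathcal N$, since their kernels lie in $\mathcal M$. Applying $\partial^i$ to $Lp_1=0$ gives
\[
L\,\partial^ip_1\in\sum_{l<i}F[D]\,\partial^lp_1.
\]
By induction $\partial^ip_1\in\mathcal M$ for $i<k$. Then \eqref{e:power} gives $p_k\in\mathcal M$. Thus the degrees occurring in $p_k$ are bounded independently of $k$.

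For non-zero $a\in R$ put $|a|=2^j$, where $j$ is the highest degree occurring in $a$. This is a non-archimedean absolute value, and we extend it to $E(u_1,\dots,u_m)$. Inverting a Vandermonde matrix expresses $u_i^k$ as a linear combination of $p_k,\dots,p_{k+m-1}$ with coefficients independent of $k$. So $|u_i|^k$ is bounded, and $|u_i|\le1$. The coefficients of $P$ therefore have no components of positive degree. Reversing the grading excludes negative degrees. Hence $P\in R_0[U]$, as claimed.

The images of all homomorphisms $\C^*\to G$ generate a closed normal subgroup $G_1$. The connected group $G/G_1$ has a trivial maximal torus, so it is unipotent. By Lemma \ref{a:PV}, the fixed field $E^{G_1}$ is obtained from $F$ by finitely many successive integrations. It contains the coefficients of $P$. So our element belongs to one of $F^\sharp,(F^\sharp)^\sharp,\dots$, and repeated use of Lemma \ref{l:primitive} puts it in $F$.
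\end{proof}

\subsection{Proof of Theorem \ref{t:main} for non-algebraic laws}\label{s:generic}

We first define the exceptional set. Take a rational $x_0$ and an open interval $\mathcal J$ with rational endpoints such that $\{x_0\}\times\mathcal J\subset\mathcal O$. Let $\mathcal A$ be the ring generated over $\mathbb Q$ by the functions $c\mapsto\partial_x^i\partial_c^ju_\pm(x_0,c)$ on $\mathcal J$. It is a countable ring of analytic functions, so the zeros of its non-zero elements form a countable set. Call $c$ exceptional if it lies in this set for some pair $(x_0,\mathcal J)$.

Let $c_0$ be non-exceptional, and suppose that $\rho_{1/c_0}$ has a closed form on an interval where it is positive. Choose a rational $x_0$ in this interval at which the coefficients of all differential equations in the tower are analytic. Choose $\mathcal J\ni c_0$ as above.

Evaluation at $c_0$ embeds $\mathcal A$ in $\C$, so $h(c_0)\mapsto\frac{dh}{dc}(c_0)$ is a well-defined derivation of its image. As the characteristic is zero, it extends to a derivation $\partial$ of $\C$. By \eqref{e:burgers}, the Taylor series of $u_\pm(\cdot,c_0)$ at $x_0$ are Burgers elements for this $\partial$.

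Let $\cL_0$ be the algebraic closure of $\C(x)$ in $\cU$, and put $\cL_{i+1}=\cL_i^+$. Each differential equation in the tower has a full set of power series solutions at $x_0$. By induction $K_i\subset\cL_i$, and so $\delta\in\cL_r$. A non-zero Burgers element satisfies $\partial(1/u)=-u'/u$ and $\partial^2(1/u)=-u''$. Therefore
\[
(u_+-u_-)''=-\partial^2\delta\in\cL_r.
\]
Lemma \ref{l:trace} gives $u_+\in\cL_r$. Lemma \ref{l:descent}, applied $r$ times, gives $u_+\in\cL_0$. Thus $u_+$ is a non-constant algebraic function of $x$. Since $f(u_+)=x+c_0u_+$, the function $f$ is algebraic. This proves part 3. \qed

\section{Tail exponents of the explicit models}\label{s:tails}

A curve of degree at most four has few possible branches at infinity. This restricts the tail of the volatility.

\begin{theorem}\label{t:nine}
Suppose that $\sigma$ is unbounded and that $\rho_y$ is expressible by quadratures for uncountably many $y$. Then $\sigma$ has a tail exponent $\alpha$, and
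\begin{equation}\label{e:nine}
\alpha\in\left\{\tfrac12,\ \tfrac23,\ 1,\ \tfrac43,\ \tfrac32,\ \tfrac83,\ 3,\ 5,\ 7\right\}.
\end{equation}
Conversely, each of these numbers is the tail exponent of an absolutely continuous volatility for which $\rho_y$ is expressible by radicals for every $y>0$.
\end{theorem}

\subsection{Derivation of the list}

By Theorem \ref{t:main}, $H$ is algebraic of degree $n\le4$. For large $|u|$ we have a convergent Puiseux expansion $f(u)=\sum_\beta a_\beta u^\beta$ with real coefficients. All exponents are less than $1$, because $f(u)=o(u)$ as $u\to+\infty$. Let $q$ be their least common denominator. By Stieltjes inversion, $H$ has for large $\tau$ the density
\begin{equation}\label{e:inversion}
h(\tau)=\frac{\Im f(-\tau+i0)}{\pi\tau^2}=\frac1\pi\sum_\beta a_\beta\sin(\pi\beta)\,\tau^{\beta-2}.
\end{equation}
Since $\sigma$ is unbounded, a non-integer exponent occurs, and so $q\ge2$. Let $\gamma$ be the largest such exponent. Then $h(\tau)\sim C\tau^{\gamma-2}$, so $\sigma$ has tail exponent $\alpha=2-2\gamma$.

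The substitution $u=t^{-q}$ parametrises a branch of the curve $\Pi=0$. This branch meets the line at infinity with multiplicity $q$, so $q\le4$. If $\gamma>0$, then $\gamma\in\{\frac34,\frac23,\frac12,\frac13,\frac14\}$. These are the first five values in \eqref{e:nine}.

Let $\gamma<0$. Then $a_0=\int\tau\,dH<\infty$, and
\begin{equation}\label{e:a0}
a_0-f(u)=\int\frac{\tau^2\,dH(\tau)}{u+\tau}.
\end{equation}
This is at least a positive multiple of $1/u$ for large $u$, so its leading exponent is $-\min(1,-\gamma)$. In the projective chart $(X,Y)=(1/u,(a_0-v)/u)$ the branch is $X=t^q$, $Y\sim Ct^{q+p}$, where $p=q\min(1,-\gamma)$ is a positive integer. B\'ezout's theorem for the line $Y=0$ gives $q+p\le4$.

If $(q,p)=(3,1)$, then $\alpha=\frac83$. If $(q,p)=(2,1)$, then $\alpha=3$. In the remaining case $(q,p)=(2,2)$, the number $\alpha\ge5$ is the first odd exponent in the series $Y(t)$. The branch is then a cusp with delta invariant $(\alpha-1)/2$. The genus formula bounds this by $(n-1)(n-2)/2\le3$. So $\alpha$ is $5$ or $7$. \qed

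Formula \eqref{e:inversion} holds for every algebraic $H$, and shows that its density is an algebraic function near infinity. Part 3 of Theorem \ref{t:main} therefore covers several standard models.

\begin{corollary}
Let $\sigma$ be Normal or log-normal, or let $\sigma^2$ be inverse-gamma as in \cite{BBP07}. Then $\rho_y$ has no closed form for all but countably many $y$.
\end{corollary}

\subsection{Construction of the examples}

By Theorem \ref{t:main}, it suffices to find laws of degree at most four.

\medskip\noindent\emph{Exponents up to $3$.} Let $\gamma=1-\alpha/2$, so that $0<|\gamma|<1$. Euler's beta integral shows that
\[
h(\tau)=\frac{\sin\pi\gamma}{\pi\gamma}\,\frac{(\tau-1)^\gamma}{\tau^2},\quad\tau>1,
\]
is a probability density with $f(u)=((1+u)^\gamma-1)/\gamma$. For $\gamma=p/q>0$ the curve is $(1+\gamma v)^q=(1+u)^p$, of degree $q\le4$. For $\gamma=-1/q$ with $q\in\{2,3\}$ it is $(1+\gamma v)^q(1+u)=1$, of degree $q+1\le4$.

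\medskip
For the last two exponents we take $dH=C\tau^{-2}d\mu$, where $\mu$ is a probability measure on $[1,\infty)$. By \eqref{e:a0}, $f=a_0-C\phi$ with $\phi(u)=\int(u+\tau)^{-1}d\mu$. So we need the graph of $\phi$ to lie on a quartic.

\medskip\noindent\emph{Exponent $5$.} Let $\mu$ have density $1/(\pi\tau\sqrt{\tau-1})$. Then $\phi=1/(1+u+\sqrt{1+u})$, and therefore
\[
\bigl(1-(1+u)\phi\bigr)^2=(1+u)\phi^2.
\]
The density of $H$ is asymptotic to a multiple of $\tau^{-7/2}$, so $\alpha=5$.

\medskip\noindent\emph{Exponent $7$.} We use a shifted free stable law of index $3/2$ \cite{BV93}, and verify the required properties directly. Consider $u(t)=t^{-2}+2t-4$ on the domain
\[
\Delta=\{re^{i\vartheta}:0<\vartheta<\pi/2,\ 0<r^3<\cos\vartheta\}.
\]
There $\Im u=-2r^{-2}\sin\vartheta\,(\cos\vartheta-r^3)<0$. The segment $(0,1]$ is mapped monotonically onto $[-1,\infty)$. On the arc $r^3=\cos\vartheta$ we have $u=4r^4-r^{-2}-4$, which runs monotonically over $(-\infty,-1]$. Hence $u$ maps $\Delta$ conformally onto the lower half-plane.

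On that half-plane, $\phi(u):=t(u)^2$ has positive imaginary part. It is continuous up to $\R$ and real on $[-1,\infty)$, and $u\phi(u)\to1$ at infinity. So $\phi=\int(u+\tau)^{-1}d\mu$ for a probability measure $\mu$ on $[1,\infty)$. Its density at $\tau=4+r^{-2}-4r^4$ equals
\[
\frac{r^2\sin2\vartheta}{\pi}=\frac2\pi r^5\sqrt{1-r^6}\sim\frac2\pi\tau^{-5/2}.
\]
Thus $\alpha=7$. Finally, $((u+4)\phi-1)^2=4\phi^3$ is a quartic. This completes the proof of Theorem \ref{t:nine}. \qed

\section{Student volatility at every aspect ratio}\label{s:student}

\begin{theorem}\label{t:student}
Let $\sigma$ be a non-zero multiple of a Student($\nu$) variable, where $\nu>0$ is real. For every $y>0$:
\begin{enumerate}
\item if $\nu\in\{1,3\}$, then $\rho_y$ is expressible by radicals;
\item if $\nu\ge5$ is an odd integer, then $\rho_y$ is algebraic on each interval where it is positive, but is not expressible by quadratures;
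\item for all other $\nu$, the density $\rho_y$ has no closed form.
\end{enumerate}
\end{theorem}

The case $\nu=3$ is due to \cite{MM24}. Rescaling $\sigma$ only rescales $\rho_y$, so we take $H$ with density
\[
h(\tau)=\kappa\,\tau^{a-1}(1+\tau)^{-a-b},\qquad a=\tfrac12,\quad b=\tfrac\nu2,
\]
where $\kappa>0$ is the normalising constant. We have $(\tau(1+\tau)h)'=(a+(1-b)\tau)h$. Integrating this by parts against $1/(u+\tau)$, we find that $\psi(u)=\int(u+\tau)^{-1}dH$ satisfies $u(u-1)\psi'=b+(1-a-(1+b)u)\psi$. Since $f=u-u^2\psi$,
\begin{equation}\label{e:odef}
u(u-1)\frac{df}{du}=\bigl((1-b)u-1-a\bigr)f+au.
\end{equation}
Substituting \eqref{e:line} shows that both $u_\pm$ solve
\begin{equation}\label{e:odeu}
\frac{du}{dx}=\frac{u(u-1)}{N(u)},\qquad
N(u):=\bigl((1-b)u-1-a\bigr)x+u\bigl(a(1-c)-bcu\bigr).
\end{equation}
Here $N$ is a quadratic polynomial over $\C(x)$ with $N(0)\ne0$ and $N(1)\ne0$.

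\begin{lemma}\label{l:recover}
If $\rho_y$ has a closed form, or is expressible by quadratures, then the same holds for $u_+$.
\end{lemma}

\begin{proof}
The functions $w_\pm=1/u_\pm$ solve $w'=\Theta(w)$, where $\Theta(w)=(w-1)/N(1/w)$. This is a cubic divided by a coprime quadratic. So $w_+$ is a zero of the rational function $\Theta(W)-\Theta(W-\delta)-\delta'$. This function is not identically zero, since the non-empty finite set of finite poles of $\Theta$ cannot be invariant under translation by $\delta\neq0$. It is bounded at infinity and has a denominator of degree four. Hence $w_+$ solves an equation of degree at most four over $\C(x,\delta,\delta')$, and is obtained from that field by radicals.
\end{proof}

\subsection{Proof of Theorem \ref{t:student} for odd $\nu$}

Here $m=a+b$ is an integer. For $\Re t>0$,
\[
g(t):=f(t^2)=\kappa\int_\R\frac{r^2t^2\,dr}{(r^2+t^2)(1+r^2)^m}.
\]
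By the residue theorem, $g$ is a real rational function. Thus $\sqrt{u_+}$ is a branch of the inverse of $x(t):=g(t)-ct^2$, and $\rho_y$ is algebraic. For $\nu=1$ and $\nu=3$ we get $g=t^2/(1+t)$ and $g=t^2/(1+t)^2$. The resulting equations are a cubic and a quartic, which proves part 1.

Let $m\ge3$. By \eqref{e:odef}, $g$ can have poles only at $0,\pm1,\infty$. The integral shows that $g$ is finite at $1$ and at $\infty$, and that $g\sim t^2$ at $0$. Stieltjes inversion at $t=i\sqrt\tau$ gives
\begin{equation}\label{e:jump}
g(t)-g(-t)=-2\pi\kappa\,t^3(1-t^2)^{-m}.
\end{equation}
So $x(t)$ has exactly two poles, of order $m$ at $-1$ and of order $2$ at $\infty$. Its degree is $n=m+2\ge5$. On $(-1,\infty)$ it runs from $+\infty$ to $-\infty$, and near $0$,
\begin{equation}\label{e:zero}
x(t)=(1-c)t^2-\pi\kappa t^3+O(t^4).
\end{equation}
By Lemmas \ref{l:recover} and \ref{a:radicals}, it is enough to show that the monodromy group $\Gamma$ of $x(t)$ is not solvable. We argue from the branching, in the manner of Ritt \cite{Rit22}.

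\medskip\noindent\emph{The group $\Gamma$ is primitive.} Otherwise $x=A\circ B$ with rational functions $A$ and $B$ of degree at least $2$.

If $A$ has two distinct poles, then $B$ is totally ramified at $-1$ and $\infty$, and its degree divides $2$. Then $x$ is an even function of $t+1$. This contradicts the expansion $x=-c(t+1)^2+2c(t+1)+O(1)$ at infinity.

If $A$ has a single pole, then its degree is $2$. Its other critical value $\xi\in\C$ has only preimages of even multiplicity under $x$. The number $\xi$ is not real, since for real $\xi$ the function $x-\xi$ changes sign on $(-1,\infty)$. The fibres over $\xi$, $\bar\xi$ and $\infty$ then contribute at least $n/2+n/2+(n-2)=2n-2$ to the ramification. By the Riemann--Hurwitz formula there are no other critical values, contrary to \eqref{e:zero}.

\medskip\noindent\emph{The monodromy around $0$ moves at most four points.} Let $t_0\ne0$ be a zero of $x$ of order $k\ge2$. Near $t_0$ we may use $u=t^2$ as a coordinate. The equation $u(u-1)\,dx/du=N$ shows that $a(1-c)-bcu$ vanishes at $t_0$ to order at least $k-1$. Hence $k=2$, $c\ne1$ and $t_0^2=a(1-c)/(bc)$. By \eqref{e:jump}, $t_0$ and $-t_0$ are not both zeros. Together with \eqref{e:zero}, this shows that the monodromy around $0$ is a transposition, a $3$-cycle, or a product of two disjoint transpositions.

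\medskip
Suppose that $\Gamma$ is solvable. By Lemma \ref{a:primitive}, $n$ is a power of a prime $p$, and $n-n/p\le4$. So $n=5$ or $n=8$. If $n=5$, the order of $\Gamma$ divides $20$, while the monodromy around $\infty$ has order $6$. If $n=8$, the monodromy around $0$ must move exactly four points, so it is an involution with a fixed point. But a point stabiliser has odd order. Both cases are impossible, which proves part 2. \qed

\subsection{Proof of Theorem \ref{t:student} for the remaining $\nu$}

Now $a+b\notin\mathbb Z$. We first check that $f$ is not algebraic. If it were, the average of its conjugates would be a rational solution of \eqref{e:odef}. Such a solution can have finite poles only at $0$ and $1$, where their orders would have to be $-1-a$ and $a+b$. So it is a polynomial. A positive degree would have to equal $1-b<1$, and no constant solves \eqref{e:odef}. Thus $f$ is not algebraic, and neither is $u_+$.

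Suppose that $\rho_y$ has a closed form. Following the classical approach of Painlev\'e to first-order equations, we construct a first integral of \eqref{e:odeu} that is rational in $u$. We then show that its ramification is impossible.

\medskip\noindent\emph{The first integral.} Use the fields $\cL_i$ of Section \ref{s:generic}, with $\partial=0$. By Lemma \ref{l:recover}, $u_+\in F^+\setminus F$ for some $F=\cL_i$. So $u_+$ is algebraic over $F(Y)$, where $Y$ is a fundamental matrix of a linear system over $F$. In the fraction field of $\cU\otimes_F\cU$, with constants $\cC$, put $K=\cU\otimes1$ and $U=1\otimes u_+$. The element $U$ is transcendental over $K$. The matrix $(Y\otimes1)^{-1}(1\otimes Y)$ is constant, so $U$ is algebraic over $K\cC$.

By Lemma \ref{a:const}, the field $\cC_0$ of constants of $K(U)$ is therefore larger than $\C$. It is linearly disjoint from $K$ over $\C$, and $K\cC_0$ is a rational function field over $K$ by L\"uroth's theorem. Hence $\cC_0$ is a function field of genus zero over $\C$, that is, $\cC_0=\C(J)$.

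The derivation of $K(U)$ is $\mathcal D=D+\Lambda\partial_U$, where $D$ acts on coefficients and $\Lambda=U(U-1)/N(U)$. From $\mathcal DJ=0$ we get $\mathcal DJ_U=-\Lambda_UJ_U$. Adjoin formally
\[
M:=N(U)\,U^{-a-2}(U-1)^{a+b-1}.
\]
Direct differentiation gives $DM+(\Lambda M)_U=0$, so $\mathcal DM=-\Lambda_UM$. Hence $\mu:=M/J_U$ satisfies $\mathcal D\mu=0$. The operator $J_U^{-1}\partial_U$ commutes with $\mathcal D$, so $\mu_U/(\mu J_U)\in K(U)$ is a constant. In terms of differentials over $K$,
\begin{equation}\label{e:pullback}
M\,dU=\mu\,dJ,\qquad\frac{d\mu}\mu=\Psi(J)\,dJ,\qquad\Psi\in\C(J).
\end{equation}

\medskip\noindent\emph{Its ramification.} View $J$ as a map $\PP^1(K)\to\PP^1(K)$ of degree $d$, with ramification indices $e_p$. For points $p$ of the source and $q$ of the target define
\[
\epsilon(p)=1+\operatorname{ord}_p(M\,dU),\qquad
\epsilon^*(q)=1+\operatorname{res}_q(\Psi\,dJ)+\operatorname{ord}_q(dJ).
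\]
By \eqref{e:pullback} and the residue theorem,
\begin{equation}\label{e:exponents}
\epsilon(p)=e_p\,\epsilon^*(J(p)),\qquad\sum_q\bigl(1-\epsilon^*(q)\bigr)=2.
\end{equation}
Also $\epsilon^*(q)=1$ for $q\notin\PP^1(\C)$. From the definition of $M$,
\[
\epsilon(0)=-a-1,\qquad\epsilon(\infty)=-b,\qquad\epsilon(1)=a+b.
\]
At a root of $N$ of multiplicity $j$ we have $\epsilon=j+1$, and $\epsilon=1$ at all other points.

If $p$ is a root of $N$, then $J(p)\notin\PP^1(\C)$. Indeed, otherwise a M\"obius transformation over $\C$ would make $J(p)=0$. Then $DJ$ would have order at least $e_p-1$ at $p$, and $\Lambda J_U$ would have smaller order, contradicting $\mathcal DJ=0$. So $e_p=\epsilon(p)$, and the roots of $N$ contribute $2$ to the total ramification $2d-2$.

The sign of $\epsilon$ is constant on fibres, so $\{0,\infty\}$ is a union of fibres. Two totally ramified points would contribute a further $2d-2$. Hence $\{0,\infty\}$ is a single fibre, and it contributes $d-2$. Its image has $\epsilon^*<0$ and so lies in $\PP^1(\C)$; we may assume that it is $\infty$. The set $\{1\}$ is not a fibre, since $2+(d-2)+(d-1)>2d-2$.

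It follows that every fibre over $q\in\C$ contains a point with $\epsilon=1$. So $\epsilon^*(q)$ is the reciprocal of a positive integer. As $\epsilon^*(\infty)<0$, \eqref{e:exponents} gives $\sum_{q\in\C}(1-\epsilon^*(q))<1$. Thus at most one $q\in\C$ has $\epsilon^*(q)\ne1$. Since $a+b\notin\mathbb Z$, the point $J(1)$ is such a $q$. We may assume that $J(1)=0$ and $\epsilon^*(0)=1/k$. Then $\epsilon^*(\infty)=-1/k$.

The form $d\mu/\mu$ has only simple poles, so $\Psi=(1/k-1)/J$. Hence $M\,dU$ is a $K$-multiple of $d(J^{1/k})$. By \eqref{e:exponents}, $J$ has poles of orders $k(a+1)$ and $kb$ at $0$ and $\infty$, and a zero of order $k(a+b)$ at $1$. Every other zero has order $k$, so there is exactly one other zero. Consequently
\[
M=\partial_U\left[(\lambda_1U+\lambda_0)\,U^{-a-1}(U-1)^{a+b}\right]
\]
for some $\lambda_0,\lambda_1\in K$. This says that
\[
N(U)=b\lambda_1U^2+\bigl((b-1)\lambda_0+a\lambda_1\bigr)U+(a+1)\lambda_0.
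\]
Comparing the outer coefficients with \eqref{e:odeu} gives $\lambda_1=-c$ and $\lambda_0=-x$. The middle coefficient then gives $a=0$, whereas $a=\frac12$. This contradiction proves part 3. \qed

\appendix
\section{Appendix}

The following facts are classical. All fields have characteristic zero.

\begin{lemma}[Wronskian criterion, {\cite[Chapter 1]{vdPS03}}]\label{a:const}
Let $K\subset K_1$ be differential fields with constants $C\subset C_1$. Then $K$ and $C_1$ are linearly disjoint over $C$.
\end{lemma}

Let $F$ be a differential field with constants $\C$. A \emph{Picard--Vessiot extension} of $F$ is a field $E=F(Y)$ with constants $\C$, where $Y$ is an invertible matrix and $Y'=BY$ for a matrix $B$ over $F$. Its \emph{ring} is $R=F[Y,1/\det Y]$. Its \emph{Galois group} $G$ consists of the differential automorphisms of $E$ over $F$.

\begin{lemma}[{\cite[Chapter 1]{vdPS03}}]\label{a:PV}
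Let $F$ be algebraically closed.
\begin{enumerate}
\item The ring $R$ has no non-zero proper differential ideal. Each of its elements is annihilated by a non-zero operator in $F[D]$.
\item The group $G$ is a connected linear algebraic group, and $R$ is a union of finite-dimensional algebraic representations of $G$ over $\C$. Moreover $R\cong F\otimes_\C\C[G]$, so $R$ is integrally closed.
\item Every element of $G$ extends to a differential automorphism of any larger Picard--Vessiot extension of $F$. The fixed field of a closed normal subgroup $G_1$ is a Picard--Vessiot extension with group $G/G_1$.
\item If $G$ is unipotent, then $E=F(\theta_1,\dots,\theta_r)$ with $\theta_i'\in F(\theta_1,\dots,\theta_{i-1})$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Ostrowski, see \cite{Kol68}]\label{a:ostrowski}
In an extension of $F$ with constants $\C$, let $\theta_j'\in F$. If the $\theta_j$ are linearly independent over $\C$ modulo $F$, then they are algebraically independent over $F$.
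\end{lemma}

\begin{lemma}[see \cite{Kho14}]\label{a:radicals}
An algebraic function is expressible by quadratures if and only if its Galois group over $\C(x)$, which equals its monodromy group, is solvable.
\end{lemma}

\begin{lemma}[Galois, see {\cite[Chapter 4]{DM96}}]\label{a:primitive}
A finite solvable primitive permutation group of degree $n$ is a group of affine maps of $\mathbb F_p^k$, where $n=p^k$, and its point stabiliser is an irreducible linear group. In particular, a non-identity element fixes at most $n/p$ points. For $n=8$ the point stabiliser has order $7$ or $21$.
\end{lemma}

\end{document}
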